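# The Scalability–Optimality Trade-off of Independent Learning in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin et al. (2025) showed that independent learning (IL) is optimal up to an error proportional to the number of agents $n$ and the dependence level $\mathcal E$. They left open how optimality trades against scalability. We determine this trade-off up to universal constants, measuring scalability in samples. Let $H$ be the effective horizon and $m$ the number of local state-action pairs. Suppose that $\mathcal E\le 1/2$ and that the agents' next states are independent given the joint state and action. For sample sizes $T$ from polynomial to exponential in $n$, the minimax optimality gap has order

$$\min\Big\{nH,\ n\mathcal EH^2\Big(\frac1k+\frac1{\sqrt{kH}}\Big)\Big\},\qquad k=\frac nm+\frac{\log T}{\log(2+\frac mn\log T)}.$$

Independent $Q$-learning with balanced exploration attains $k=n/m$. Its error therefore grows as $\sqrt n$, and even a centralized learner needs exponentially many samples to do better. In contrast, merging agents into small groups, or using independent natural actor-critic, can make the error nearly linear in $n$. For small $\mathcal E$, we extend the characterization to arbitrarily correlated transitions.

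## 1 Introduction

A cooperative system of $n$ agents, each with $m$ local state-action pairs, is a Markov decision process (MDP) with $m^n$ joint pairs. IL avoids this exponential size by letting every agent learn from its own observations.

Jin et al. (2025) bounded the resulting loss by the *dependence level* $\mathcal E$, the distance from the transition kernel to the nearest kernel under which the agents evolve separately. Write $H=1/(1-\gamma)$, and call the asymptotic optimality gap of a method its *floor*. They obtain floors of at most $8n\gamma\mathcal EH^3$ for independent $Q$-learning (IQL) and $8n\gamma\mathcal EH^4$ for independent natural actor-critic (INAC). They also suggest grouping agents to lower $\mathcal E$, and pose the trade-off between scalability and optimality as an open problem.

A learner that samples all $m^n$ joint pairs has no floor. We study the range between these two extremes:

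> *How much of the floor can a given number of samples remove, and do IL and grouping remove as much as possible?*

We first treat transitions with independent noise, and then general kernels. Our contributions are as follows.

- **The Trade-off Curve.** We prove a lower bound for all learners, including centralized and adaptive ones (Theorem 1). An explicit algorithm that outputs local policies matches it in every parameter, with no logarithmic slack (Theorem 2). Correlated noise adds one term, which we also determine (Theorem 5).

- **A Sharp Floor for IQL.** For $\mathcal E\le1/2$, the floor of IQL is $O\big(\mathcal EH^2/\sigma+\mathcal EH^{3/2}\sqrt{n/\sigma}\big)$, where $\sigma$ is the smallest visitation probability of a local pair (Theorem 3). In the earlier analysis, $\sigma$ affects only the convergence rate. We show that it also governs the floor.

- **Limits of Grouping and of INAC.** Arbitrary groups of size $g$ reach the point $k=g$ of the curve, even if grouping leaves $\mathcal E$ unchanged. Yet small groups can be much worse than no groups, and INAC can be worse than IQL by a factor of order $\sqrt n$ (Theorem 4).

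### 1.1 Related Literature

**Nearly Separable MDPs.** The closest work is Jin et al. (2025), whose bounds we quote from the arXiv version. Lu et al. (2024) trade samples against bias by coarsening an approximate factorization. Their gain comes from a smaller approximation error, whereas ours occurs at fixed $\mathcal E$. Chen and Peng (2025) prove an $O(\sqrt n)$ value decomposition error for index policies, which is a statement about policy evaluation. Radke et al. (2023) show that large teams can hinder learning through weak credit assignment. Our grouping example persists with unlimited data.

**Misspecified Linear Models.** Du et al. (2020) and Lattimore et al. (2020) show that avoiding the amplification of misspecification can take exponentially many queries. The latter also relate the amplification in estimation to how well a query set controls a sup norm, and our algorithm follows that principle. Their lower bounds use specially chosen features, while our model class is fixed by the product structure. Our hard instance uses the hidden-set technique from oracle lower bounds (e.g., Svitkina and Fleischer, 2011).

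**Product Measures and Variance Bounds.** Kontorovich (2024) bounds the total variation distance between product measures from below by the $\ell_2$ norm of the marginal distances. Avital et al. (2026) and Smirnov (2026) characterize it up to constants. Lemma 1 is a variance-weighted inequality of this kind, for which we give a direct proof. The exponent $3/2$ of $H$ comes from the total variance idea of Azar et al. (2013).

## 2 Problem Formulation

There are $n\ge2$ agents. Agent $i$ has state-action space $\mathcal X^i=\mathcal S^i\times\mathcal A^i$, with $|\mathcal X^i|\le m$ and $m\ge4$, and a known reward $R^i:\mathcal X^i\to[0,1]$. At the joint pair $x=(s,a)$, the team earns $\sum_iR^i(x^i)$. The next state has law $P(x)$, with marginals $P^i(x)$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$.

Policies may be centralized and history-dependent. A policy is *local* if it has the form $\prod_i\pi^i(a^i\mid s^i)$. We measure performance by

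$$\operatorname{gap}(\pi)=\max_s\big(V_*(s)-V_\pi(s)\big)\le nH.$$

We write $pf$ for the mean of $f$ under $p$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 2.1 The Dependence Level and Independent Noise

**Definition 1** (Jin et al., 2025). *The dependence level is at most $\mathcal E\in(0,1)$ if there are local kernels $\hat P^i:\mathcal X^i\to\Delta(\mathcal S^i)$ such that $\hat P(x)=\bigotimes_i\hat P^i(x^i)$ satisfies $\|P(x)-\hat P(x)\|_{\rm TV}\le\mathcal E$ for all $x$.*

Every model below has dependence level at most $\mathcal E$. Except in Theorem 5, we also assume the following.

**Assumption 1** (Independent noise). *$P(x)=\bigotimes_iP^i(x)$ for all $x$.*

This assumption is standard in factored and networked MDPs (Kearns and Koller, 1999; Qu et al., 2022). Unlike those models, ours allows $P^i(x)$ to depend on all agents in an arbitrary way.

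Put $\psi=\sqrt{\log\frac1{1-\mathcal E^2}}$. Then $\psi\ge\mathcal E$, and $\psi\le1.2\,\mathcal E$ when $\mathcal E\le1/2$. Our results are stated in terms of

$$\Phi(k)=nH\min\Big\{1,\ \frac{\mathcal EH}k+\psi\sqrt{\frac Hk}\Big\},\qquad N(k)=\Big\lceil\frac{mk}n\Big\rceil^k.$$

The function $\Phi$ is nonincreasing, and $\Phi(ak)\ge\Phi(k)/a$ for $a\ge1$. For $T\ge m$, let

$$k_T=\max\{k\in[n]:N(k)\le T\}\ \asymp\ \min\Big\{n,\ \frac nm+\frac{\log T}{\log(2+\frac mn\log T)}\Big\}.$$

The estimate follows by writing $N(k)\le T$ as $u\log\lceil u\rceil\le\frac mn\log T$, with $u=mk/n$.

### 2.2 An Illustrative Example

Let every agent have a state in $\{0,1\}$ and reward $s^i$. Independently of the others, agent $i$ moves to state $1$ with probability

$$\gamma s^i+\frac{1-\gamma}2+\nu\,u^i(x),\qquad u^i(x)\in\{0,1\},\quad 0<\nu\le\frac1{4H}.\tag{1}$$

We say that agent $i$ is *boosted* when $u^i(x)=1$. A boost persists for about $H$ steps, so boosting everyone forever is worth about $n\nu H^2$.

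Switching on $k$ boosts changes the joint law by only $O(\min\{k\nu,\nu\sqrt{kH}\})$. A dependence level $\mathcal E$ can therefore conceal $k$ boosts whose size satisfies $n\nu H^2\asymp\Phi(k)$.

Now give each agent a secret action, which boosts it only if at least $k$ agents play their secret actions. A learner observes nothing until it guesses $k$ secrets at once. This search is the source of the cost $N(k)$.

## 3 Main Results

Sections 3.1 and 3.2 describe the algorithms. Section 3.3 states the bounds, and Section 3.4 outlines the proofs, which are given in full in the appendices.

### 3.1 Independent $Q$-Learning in Groups

Partition the agents into $n/g$ groups of size $g$. Each group $G$ runs $Q$-learning on its own pairs $x^G$ with reward $\sum_{i\in G}R^i$. After $K$ steps it acts greedily with respect to its table $Q_K^G$, which defines the joint policy $\pi_K$. The case $g=1$ is IQL.

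The data form one trajectory of a fixed local behavior policy. We suppose that the joint state-action chain is irreducible and aperiodic, and that after $t$ steps it is within $M_1e^{-t/M_2}$ of its stationary law $d$. Define

$$\sigma=\min_{G,\,x^G}d(X^G=x^G),\qquad \tilde P^G(x^G)=\mathbb E_d\big[P^G(X)\mid X^G=x^G\big],\tag{2}$$

where $P^G$ is the marginal on $G$. Let $\tilde Q^G$ be the optimal $Q$-function of the averaged kernel $\tilde P^G$.

Take stepsizes $\alpha/(t+t_0)$ with $\alpha=2H/\sigma$ and $t_0=\max\{4\alpha,2M_2\log K\}$. Treating each group as one agent, Jin et al. (2025, Appendix A.1) and Lin et al. (2021, Theorem 3.1) give, with probability at least $1-\delta$,

$$\xi_K:=\sum_G\|Q^G_K-\tilde Q^G\|_\infty\le\frac{\operatorname{poly}\big(n,H,\sigma^{-1},M_1,M_2,\log(mK/\delta)\big)}{\sqrt K}.\tag{3}$$

### 3.2 Separable Fitting

Our second algorithm uses a simulator, which returns a sample from $P(x)$ for any chosen $x$. It compares two laws on $\mathcal S^i$ by

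$$D_\tau(p,q)=\max_{f:\mathcal S^i\to[0,H]}\big\{|pf-qf|-\tau\operatorname{Var}_qf\big\},\qquad\tau>0.$$

This quantity is nonnegative and jointly convex in $(p,q)$. It is $H$-Lipschitz in $p$ with respect to total variation.

**Algorithm 1** (Separable fitting). The inputs are $k\in[n]$, $\mathcal E$, and an integer $L$.

1. Choose a prime $b\in[n/k,2n/k]$ and set $\ell=\lceil m/b\rceil$. Split the agents into at most $k$ blocks of size at most $b$. Let $r(i)$ be the block of agent $i$, and give the agents in each block distinct labels $j(i)\in\mathbb Z_b$.
2. Fix surjections $\phi^i:\mathbb Z_b\times[\ell]\to\mathcal X^i$. Let $\mathcal Y$ consist of all joint pairs $y$ of the form
$$y^i=\phi^i\big(\alpha_0+\alpha_1j(i),\ l_{r(i)}\big),\qquad \alpha_0,\alpha_1\in\mathbb Z_b,\quad l\in[\ell]^k.$$
3. Draw $L$ samples at each $y\in\mathcal Y$, and form the empirical marginals $\bar P^i(y)$.
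4. With $\tau=\psi/(16\sqrt{kH})$, find local kernels $\tilde P^i$ that minimize
$$\max_{y\in\mathcal Y}\sum_iD_\tau\big(\bar P^i(y),\tilde P^i(y^i)\big).$$
5. Each agent outputs a deterministic optimal policy for $(\tilde P^i,R^i)$.

**Algorithm Details.** The query set has size $|\mathcal Y|\le b^2\ell^k\le4n^2N(k)$, and Step 4 is a convex program. The fit is centralized, but execution requires no communication.

### 3.3 Finite-Sample Analysis

We begin with the lower bound. It covers trajectory-based methods as well, since queries can simulate a trajectory.

**Theorem 1.** *Let $T\ge\max\{m,H\}$. Consider a randomized learner that makes at most $T$ adaptive queries, where a query $x$ reveals the whole law $P(x)$. Suppose that $T\le\lfloor m/2\rfloor^n/4$, or that the learner outputs a local policy. Then, on some model satisfying Assumption 1, its output $\pi$ has $\mathbb E\operatorname{gap}(\pi)\ge c\,\Phi(k_T)$.*

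**Theorem 2.** *Suppose that Assumption 1 holds, and let $k\in[n]$ and $\epsilon,\delta\in(0,1)$. With $N(k)\operatorname{poly}(n,m,H)\,\epsilon^{-2}\log(2/\delta)$ samples, Algorithm 1 outputs a local policy that satisfies $\operatorname{gap}(\pi)\le\epsilon+C\Phi(k)$ with probability at least $1-\delta$.*

Define the *minimax gap* as the smallest worst-case expected gap attainable with $T$ simulator samples.

**Corollary 1.** *Let $T\ge T_0:=(nmH/\mathcal E)^C$. Under Assumption 1, the minimax gap over learners with local outputs is $\asymp\Phi(k_T)$. If $T\le\lfloor m/2\rfloor^n/4$, the same holds over all learners.*

Additional samples thus help very slowly, since $k_T$ grows at most logarithmically in $T$. We next locate IQL on this curve.

**Theorem 3.** *Suppose that Assumption 1 holds, and that $g=1$ or $\mathcal E\le1-\gamma$. In the setting of Section 3.1,*

$$\operatorname{gap}(\pi_K)\le\underbrace{CH\xi_K}_{\text{convergence error}}+\underbrace{C\,\Phi(\max\{g,n\sigma\})}_{\text{floor}}.$$

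By (3), the first term is $\tilde O(K^{-1/2})$. The second term has three consequences.

- If $\sigma\ge c/m$, the floor of IQL is $O(\Phi(n/m))$. By Theorem 1, no learner improves this order with $\max\{m,H\}\le T\le e^{n/m}$ samples. The hard instances themselves mix rapidly and have $\sigma\ge1/(2m)$ under uniform exploration.
- If $m\ge n^2$, then $m^{g/2}\le N(g)\le m^g$. Grouped $Q$-learning then attains the curve, provided that $\mathcal E\le1-\gamma$, $\sigma\ge m^{-O(g)}$, and mixing is polynomial.
- For fixed $\sigma$ and $H$, the floor of IQL per agent tends to zero whenever $1-\mathcal E=e^{-o(n)}$. The dependence level need not be small.

The next result shows that Theorem 3 is sharp and that it fails for INAC. In INAC, agent $i$ uses a softmax policy with parameters $\theta^i_0=0$ and $\theta^i_{t+1}=\theta^i_t+\eta_tQ^i_t$. We consider the *exact critic*, the limit of the inner temporal-difference loop. Then $Q_t^i$ evaluates the agent's current policy in the kernel (2), with $g=1$ and $d$ induced by the current joint policy. The stepsizes of Jin et al. satisfy $\eta_t/\sum_{j<t}\eta_j\to\infty$.

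**Theorem 4.** *There are models with two states per agent that satisfy Assumption 1 and have the following properties.*

1. *Let $A\ge2$, and let $g\le n/2$ divide $n$. On a model with $A$ actions per agent, uniform exploration gives $(4A)^{-g}\le\sigma\le(2A)^{-g}$, and the limiting policy of grouped $Q$-learning has gap at least $c\,\Phi(\max\{g,nA^{-g}\})$.*
2. *Fix positive stepsizes with $\eta_t/\sum_{j<t}\eta_j\to\infty$. On a model with $A=2$, INAC with the exact critic has $\limsup_t\operatorname{gap}(\pi_t)\ge c\,\Phi(1)$.*

*On both models, ungrouped IQL with uniform exploration has floor at most $C\Phi(\max\{1,n/A\})$.*

Part 1 matches Theorem 3 for $g=1$ and for $g\ge\log_2n$. The table lists the worst-case orders for $m=4$, fixed $H$, and fixed $\mathcal E\le1-\gamma$.

| Method | Gap |
|---|---|
| Any learner with at most $2^n/4$ samples | $\Omega(\sqrt n)$ |
| IQL with $\sigma\ge1/8$ | $\Theta(\sqrt n)$ |
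| $Q$-learning in groups, $\log_2n\le g\le n/2$ | $\Theta(n/\sqrt g)$ |
| INAC with the exact critic and the stepsizes above | $\Theta(n)$ |

Grouping never raises the dependence level. Nevertheless, on a single model it can raise the loss from $O(\sqrt n)$ to $\Omega(n/\sqrt{\log n})$.

Finally, we remove Assumption 1. A kernel has *noise range* $\chi$ if, for each $x$, the agents split into clusters of size at most $\chi$ whose next states are mutually independent. The clusters may be unknown and may depend on $x$. Every kernel has noise range $n$.

**Theorem 5.** *Let $\chi\in[n]$, $\mathcal E\le1/10$, and $T_0\le T\le\lfloor m/2\rfloor^n/4$. Over models with noise range $\chi$, the minimax gap is*

$$\asymp\ \Phi(k_T)+\min\{nH,\ \chi\mathcal EH^2\}.$$

### 3.4 Proof Sketch

**Step 1: A Shared Budget.** At every joint pair, the *sum* over agents of $D_\tau(P^i(x),\hat P^i(x^i))$ is bounded independently of $n$. A concave transformation of the value function turns this bound into a bound on values.

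**Step 2: Reuse of the Budget.** A kernel can spend the budget on different agents at different joint pairs. A learned local model may therefore contain many copies of it. Averaging under a behavior policy admits at most $\min\{n/g,1/\sigma\}$ copies. The query set $\mathcal Y$ admits $O(n/k)$ copies.

**Step 3: Matching Examples.** In the model (1), spending the budget to hide a real benefit gives Theorem 1. Spending it to display a benefit that disappears at deployment gives Theorem 4.

## 4 Conclusion

We determined the optimality gap attainable from a given number of samples at a given dependence level. With independent noise and balanced exploration, IQL is optimal until the sample size is exponential in $n/m$.

Two questions remain. First, Algorithm 1 uses a simulator and a centralized fit, and we do not know how much communication is needed to attain the whole curve. Second, our analysis does not determine the floor of grouped $Q$-learning when $\mathcal E>1-\gamma$, and it leaves a factor $2^{O(g)}$ when $1<g<\log_2n$.

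## References

- Avital, A., Kontorovich, A., Vershynin, R., and Zou, G. (2026). Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.
- Chen, S. and Peng, T. (2025). Multi-agent Markov entanglement. arXiv:2506.02385.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Du, S., Kakade, S., Wang, R., and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Jin, R., Chen, Z., Lin, Y., Song, J., and Wierman, A. (2025). Approximate global convergence of independent learning in multi-agent systems. *AISTATS*. arXiv:2405.19811.
- Kearns, M. and Koller, D. (1999). Efficient reinforcement learning in factored MDPs. *IJCAI*.
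- Kontorovich, A. (2024). On the tensorization of the variational distance. arXiv:2409.10368.
- Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Lin, Y., Qu, G., Huang, L., and Wierman, A. (2021). Multi-agent reinforcement learning in stochastic networked systems. *NeurIPS*.
- Lu, C., Shi, L., Chen, Z., Wu, C., and Wierman, A. (2024). Overcoming the curse of dimensionality in reinforcement learning through approximate factorization. arXiv:2411.07591.
- Palaiopanos, G., Panageas, I., and Piliouras, G. (2017). Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. *NeurIPS*.
- Qu, G., Wierman, A., and Li, N. (2022). Scalable reinforcement learning for multiagent networked systems. *Operations Research*, 70.
- Radke, D., et al. (2023). Towards a better understanding of learning with multiagent teams. arXiv:2306.16205.
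- Singh, S. and Yee, R. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16.
- Smirnov, G. (2026). TV between Bernoulli products, up to constants. arXiv:2609.19222.
- Svitkina, Z. and Fleischer, L. (2011). Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40.

# Appendices

## A Proofs of the Upper Bounds

### A.1 From the Dependence Level to Values

We state five lemmas here and prove them in Appendix A.4.

**Lemma 1.** *Let $q=\bigotimes_iq^i$. Let $p$ be a law under which the agents split into independent clusters of size at most $\chi$. If $\|p-q\|_{\rm TV}\le\mathcal E$, then*

$$\sum_iD_\tau(p^i,q^i)\le30\chi(\mathcal E+\psi^2)H+225\psi^2/\tau.$$

Write $\Gamma_\tau$ for the right-hand side with $\chi=1$. Under Assumption 1, the following holds with $\Gamma=\Gamma_\tau$:

$$\sum_iD_\tau\big(P^i(x),\hat P^i(x^i)\big)\le\Gamma\quad\text{for all }x.\tag{4}$$

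Given a real $k\in[1,n]$, we always take $\tau=\psi/(16\sqrt{kH})$. We may assume $\Phi(k)<nH$, since the upper bounds are trivial otherwise. Then $a:=\psi\sqrt{H/k}<1$, and so

$$\tau H=\frac a{16}\le\frac1{16},\qquad n\tau H^2\le\Phi(k),\qquad \frac nkH\Gamma_\tau=nH\Big(\frac{30\mathcal EH}k+30a^2+3600a\Big)\le C\Phi(k).\tag{5}$$

**Lemma 2.** *Let $\tau\le1/(4H)$ and $U:\mathcal S^i\to[0,H]$. For $x=(s,a)\in\mathcal X^i$, put $\Delta(x)=U(s)-R^i(x)-\gamma\hat P^i(x)U$. Let $X_t=(S_t,A_t)$ be an $\mathcal X^i$-valued process adapted to a filtration $(\mathcal F_t)$, with $S_0=s$ and $\Delta(X_t)\ge0$. Let $p_t$ be the law of $S_{t+1}$ given $\mathcal F_t$. Denote by $J$, $Z$, and $W$ the expected discounted sums of $R^i(X_t)$, $\Delta(X_t)$, and $D_\tau(p_t,\hat P^i(X_t))$. Then*

$$Z/2-\tau H^2-W\ \le\ U(s)-J\ \le\ Z+\tau H^2+W.$$

Let $\hat V^i$ be the optimal value function of $(\hat P^i,R^i)$, and let $\Delta^i\ge0$ be the function $\Delta$ for $U=\hat V^i$. Let $Z_\pi$ be the expected discounted sum of $\sum_i\Delta^i$ under $\pi$ in the true system. Summing Lemma 2 over the agents and using (4) gives

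$$V_*\le\sum_i\hat V^i+n\tau H^2+H\Gamma,\qquad V_*-V_\pi\le Z_\pi+2n\tau H^2+2H\Gamma.\tag{6}$$

**Lemma 3.** *Suppose that (4) holds with $\tau\le1/(4H)$. Let $\tilde P^i$ be local kernels, and put $w_i=\max_{x^i}D_\tau(\tilde P^i(x^i),\hat P^i(x^i))$. Let $\pi^i$ be deterministic, stationary, and $\epsilon_i$-optimal for $(\tilde P^i,R^i)$ at every state. Then*

$$\operatorname{gap}(\pi)\le\sum_i\epsilon_i+4n\tau H^2+2H\Gamma+2H\sum_iw_i.$$

**Lemma 4.** *If $\tau\le1/(2H)$, then $D_{4\tau}(q',q)\le2D_\tau(p,q)+2D_\tau(p,q')$.*

**Lemma 5.** *For all functions $w^i:\mathcal X^i\to[0,\infty)$,*

$$\sum_i\max_{x^i}w^i(x^i)\le2b\max_{y\in\mathcal Y}\sum_iw^i(y^i).$$

### A.2 Proof of Theorem 2 and Corollary 1

Set $\zeta=\epsilon/(32n^2H^2)$ and $L=\lceil\zeta^{-2}(m+\log(n|\mathcal Y|/\delta))\rceil$. Since $|\mathcal Y|\le\min\{m^n,4n^2N(k)\}$, the sample count $L|\mathcal Y|$ is as claimed.

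Apply Hoeffding's inequality with a union bound over $i$, $y$, and the subsets of $\mathcal S^i$. With probability at least $1-\delta$, every $\bar P^i(y)$ is within $\zeta$ of $P^i(y)$ in total variation. On this event, $\hat P$ has objective value at most $\Gamma':=\Gamma_\tau+nH\zeta$ in Step 4, and hence so does $\tilde P$.

By Lemma 4, $\sum_iD_{4\tau}(\tilde P^i(y^i),\hat P^i(y^i))\le4\Gamma'$ for every $y\in\mathcal Y$. Lemma 5 then gives

$$\sum_i\max_{x^i}D_{4\tau}\big(\tilde P^i(x^i),\hat P^i(x^i)\big)\le8b\Gamma'.\tag{7}$$

Now apply Lemma 3 with $4\tau$ in place of $\tau$. Using $D_{4\tau}\le D_\tau$, $b\le2n/k$, and (5), we obtain

$$\operatorname{gap}(\pi)\le16n\tau H^2+34\frac nkH\Gamma_\tau+32n^2H^2\zeta\le C\Phi(k)+\epsilon.$$

This proves Theorem 2.

For Corollary 1, take $\epsilon=\mathcal E$, $\delta=\mathcal E/(nH)$, and $k=k_{\sqrt T}$. If the exponent in $T_0$ is large enough, the algorithm uses at most $N(k)\sqrt T\le T$ samples. Its expected gap is at most $C\Phi(k)+2\mathcal E$, and $\mathcal E\le\Phi(n)\le\Phi(k)$. Since $N(\lfloor j/2\rfloor)\le N(j)^{1/2}$ for $j\ge2$, we have $k\ge k_T/3$. The expected gap is therefore $O(\Phi(k_T))$, and Theorem 1 supplies the converse. ∎

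### A.3 Proof of Theorem 3

Let $k=\max\{g,n\sigma\}$, and let $\tilde P^{G,i}$ be the $i$-th marginal of $\tilde P^G$. Define

$$B_G(x)=\sum_{i\in G}D_\tau\big(P^i(x),\hat P^i(x^i)\big),\qquad w_G=\max_{x^G}\sum_{i\in G}D_\tau\big(\tilde P^{G,i}(x^G),\hat P^i(x^i)\big).$$

Since $D_\tau$ is convex and nonnegative,

$$w_G\le\max_{x^G}\mathbb E_d[B_G(X)\mid X^G=x^G]\le\min\{\Gamma_\tau,\ \mathbb E_dB_G/\sigma\}.$$

By (4), $\sum_GB_G\le\Gamma_\tau$. Hence

$$\sum_Gw_G\le\Gamma_\tau\min\{n/g,1/\sigma\}=\frac nk\Gamma_\tau.\tag{8}$$

The greedy policy of group $G$ is $\epsilon_G$-optimal for $\tilde P^G$, with $\epsilon_G=2H\|Q^G_K-\tilde Q^G\|_\infty$ (Singh and Yee, 1994). For $g=1$, the theorem now follows from Lemma 3, (5), and (8).

For general $g$, put $e_G=g\tau H^2+Hw_G$. Let $Z^G$ be the expected discounted sum of $\sum_{i\in G}\Delta^i$ under the greedy policy and the kernel $\tilde P^G$.

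We apply Lemma 2 twice under $\tilde P^G$. Its upper bound, applied to the optimal policies of the kernels $\hat P^i$, shows that the optimal value of $\tilde P^G$ is at least $\sum_{i\in G}\hat V^i-e_G$. Its lower bound, applied to the greedy policy, then gives

$$0\le Z^G\le4e_G+2\epsilon_G.$$

Both $P^G(x)$ and $\tilde P^G(x^G)$ are within $\mathcal E$ of $\bigotimes_{i\in G}\hat P^i(x^i)$ in total variation. Along a true trajectory of $\pi_K$, the Bellman equation for $Z^G$ therefore implies

$$\sum_{i\in G}\Delta^i(X_t^i)\le Z^G(S^G_t)-\gamma P^G(X_t)Z^G+2\mathcal E\|Z^G\|_\infty.$$

Take discounted expectations and use $\mathcal EH\le1$. This gives $Z_{\pi_K}\le3\sum_G(4e_G+2\epsilon_G)$. The theorem follows from (5), (6), and (8). ∎

### A.4 Proofs of the Supporting Lemmas

**Proof of Lemma 1.** We first prove a general inequality. Let $p=\bigotimes_jp_j$ and $q=\bigotimes_jq_j$ be within $\mathcal E$ in total variation, and let $F_j$ be functions with $|F_j|\le B$. Put

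$$M_j=\sum_y|p_j(y)-q_j(y)|\,|F_j(y)|,\qquad M=\sum_jM_j,\qquad v=\sum_jq_j(F_j^2).$$

We claim that

$$M\le30\big[(\mathcal E+\psi^2)B+\psi\sqrt v\big].\tag{9}$$

*Case $\mathcal E<1/30$.* Change the sign of each $F_j(y)$ to agree with that of $p_j(y)-q_j(y)$. This preserves $M$ and $v$, and it gives $M_j=p_jF_j-q_jF_j$. Set

$$t=\frac1{10\max\{B,\sqrt v,M\}},\qquad\varphi_j=q_j(e^{\mathrm itF_j}),\qquad\varphi'_j=p_j(e^{\mathrm itF_j}).$$

Since $|e^{\mathrm ia}-1-\mathrm ia|\le a^2/2$, we have $|\varphi_j'-\varphi_j-\mathrm itM_j|\le tM_j/20$. Also $|\varphi_j-1|\le1/10$. Thus $z_j=\varphi_j'/\varphi_j-1$ satisfies $|z_j-\mathrm itM_j|\le tM_j/6$. Since $tM\le1/10$, expanding the product gives

$$\Big|\prod_j(1+z_j)-1\Big|\ge\Big|\sum_jz_j\Big|-\Big(\sum_j|z_j|\Big)^2\ge\frac56tM-\Big(\frac76tM\Big)^2\ge0.69\,tM.$$

For independent $Y,Y'\sim q_j$, we have $|\varphi_j|^2=\mathbb E\cos\big(t(F_j(Y)-F_j(Y'))\big)\ge1-t^2q_j(F_j^2)$. Hence $\prod_j|\varphi_j|\ge0.99$, and

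$$2\mathcal E\ge\Big|\prod_j\varphi'_j-\prod_j\varphi_j\Big|\ge\frac23tM.$$

In other words, $M\le30\mathcal E\max\{B,\sqrt v,M\}$. Since $30\mathcal E<1$, this implies (9).

*Case $\mathcal E\ge1/30$.* We use the standard Hellinger argument. Put $\varrho_j=\sum_y(\sqrt{p_j(y)}-\sqrt{q_j(y)})^2$ and $\lambda=\log\frac1{1-\mathcal E}$. Then

$$\prod_j(1-\varrho_j/2)=\sum_y\sqrt{p(y)q(y)}\ge1-\mathcal E,$$

so $\sum_j\varrho_j\le2\lambda$. Pointwise,

$$|p_j-q_j|\le(\sqrt{p_j}-\sqrt{q_j})^2+2\sqrt{q_j}\,|\sqrt{p_j}-\sqrt{q_j}|.$$

By Cauchy–Schwarz, $M\le2\lambda B+2\sqrt{2\lambda v}$. Finally, $\lambda=\psi^2+\log(1+\mathcal E)\le\psi^2+\mathcal E\le31\psi^2$, which proves (9).

To deduce the lemma, take maximizers $f_i$ in the definition of $D_\tau(p^i,q^i)$. Replacing $f_i$ by $H-f_i$ if necessary, assume $p^if_i\ge q^if_i$. Apply (9) to the clusters, letting $F_j$ be the sum of $f_i-q^if_i$ over cluster $j$. We may take $B=\chi H$. Since $q$ is a product over all agents, $v=\sum_i\operatorname{Var}_{q^i}f_i$. Therefore $\sum_iD_\tau(p^i,q^i)\le M-\tau v$, and it remains to note that $30\psi\sqrt v-\tau v\le225\psi^2/\tau$. ∎

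**Proof of Lemma 2.** Let $h(v)=v-\tau v^2$. This function maps $[0,H]$ into itself, with slope in $[1/2,1]$. For $r\in[0,1]$, a function $f$ with values in $[0,H]$, and any laws $p,q$,

$$\begin{aligned}r+\gamma\,p(h\circ f)&\le r+\gamma\big[q(h\circ f)+\tau\operatorname{Var}_qf\big]+D_\tau(p,q)\\&=r+\gamma h(qf)+D_\tau(p,q)\\&\le h(r+\gamma qf)+\tau H+D_\tau(p,q).\end{aligned}$$

The first line uses $\operatorname{Var}_q(h\circ f)\le\operatorname{Var}_qf$. The last uses $(r+\gamma v)^2\le Hr^2+\gamma v^2$, which follows from convexity.

Take $p=p_t$ and $q=\hat P^i(X_t)$. With $(r,f)=(R^i(X_t),U)$, we have

$$h(r+\gamma qf)=h\big(U(S_t)-\Delta(X_t)\big)\le h(U(S_t))-\Delta(X_t)/2.$$

Taking discounted expectations and telescoping gives $J+Z/2\le U(s)+\tau H^2+W$.

With $(r,f)=(1-R^i(X_t),H-U)$, we have $h(r+\gamma qf)\le h(H-U(S_t))+\Delta(X_t)$. Telescoping gives $H-J\le H-U(s)+Z+\tau H^2+W$. ∎

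**Proof of Lemma 3.** For a deterministic stationary policy $\rho$ of agent $i$, let $\hat V^i_\rho$ and $\tilde V^i_\rho$ be its values under $\hat P^i$ and $\tilde P^i$. With $U=\hat V^i_\rho$, the function $\Delta$ vanishes along any process that follows $\rho$. Lemma 2 therefore gives $|\hat V^i_\rho-\tilde V^i_\rho|\le\tau H^2+Hw_i$.

Applying this to $\pi^i$ and to an optimal policy of $\hat P^i$ yields

$$\hat V^i\le\hat V^i_{\pi^i}+\epsilon_i+2\tau H^2+2Hw_i.$$

In the true system, Lemma 2 and (4) give $\sum_i\hat V^i_{\pi^i}\le V_\pi+n\tau H^2+H\Gamma$. Combine these two bounds with the first inequality in (6). ∎

**Proof of Lemma 4.** Put $D=D_\tau(p,q)+D_\tau(p,q')$. Every $f$ with values in $[0,H]$ satisfies

$$|q'f-qf|\le D+\tau\operatorname{Var}_qf+\tau\operatorname{Var}_{q'}f.\tag{10}$$

Apply (10) to $f_2=(f-qf)^2/H$. This function takes values in $[0,H]$, so its variance under any law is at most $H$ times its mean. Since $\tau H\le1/2$, we obtain $q'f_2\le3qf_2+2D$. Hence

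$$\operatorname{Var}_{q'}f\le Hq'f_2\le3\operatorname{Var}_qf+2HD.$$

Substituting into (10) gives $|q'f-qf|\le2D+4\tau\operatorname{Var}_qf$. ∎

**Proof of Lemma 5.** Let $w^i$ attain its maximum $w_i$ at $\phi^i(c_i,l^*_i)$. Draw $\alpha_0,\alpha_1$ independently and uniformly from $\mathbb Z_b$, and put $I_i=\mathbf 1\{\alpha_0+\alpha_1j(i)=c_i\}$. Since $b$ is prime, the $I_i$ within one block are pairwise independent with mean $1/b$.

Within a block,

$$\max_iw_iI_i\ge\sum_iw_iI_i-\sum_{i<i'}\frac{w_i+w_{i'}}2I_iI_{i'}.$$

The right-hand side has expectation at least $\big(\frac1b-\frac{b-1}{2b^2}\big)\sum_iw_i\ge\frac1{2b}\sum_iw_i$.

For some $(\alpha_0,\alpha_1)$, the block maxima therefore sum to at least $\frac1{2b}\sum_{i=1}^nw_i$. In each block $r$, set $l_r=l_i^*$ for an agent $i$ that attains the block maximum. The resulting $y\in\mathcal Y$ proves the claim. ∎

## B Examples and Lower Bounds

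### B.1 Details of the Two-State Model

**Dependence level.** Suppose that two laws of the form (1) differ only in that one of them boosts at most $k$ additional agents. Their total variation distance is at most $k\nu$.

An unboosted coordinate has Bernoulli variance at least $3/(8H)$. By the chi-square bound, the KL divergence between the two laws is at most $3kH\nu^2$. The Bretagnolle–Huber inequality gives $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$. The distance is thus at most $\mathcal E$ when

$$\nu=\nu_k:=\min\Big\{\frac1{4H},\ \max\Big\{\frac{\mathcal E}k,\frac\psi{\sqrt{3kH}}\Big\}\Big\}.$$

**Values.** The recursion for $\mathbb ES_t^i$ given by (1) is linear. Solving it shows that, under every policy,

$$\mathbb E\sum_t\gamma^tS^i_t=\frac H2+\frac{S_0^i-1/2}{1-\gamma^2}+\beta\,\mathbb E\sum_t\gamma^tu^i(X_t),\qquad\beta:=\frac{\gamma\nu}{1-\gamma^2}.\tag{11}$$

This identity uses only the marginal transition probabilities, and it remains valid for $u^i\in[0,1]$. We have $H\nu/3\le\beta\le1/8$. For $\nu=\nu_k$, it follows that

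$$nH\beta\ge\Phi(k)/12.\tag{12}$$

**Exploration.** Suppose that the boosts depend only on the actions, and that actions are uniform. Each agent redraws its state with probability $1-\gamma$, using a coin whose bias lies in $[1/2,3/4]$ and depends only on the actions. The chain therefore mixes in $O(H\log n)$ steps.

Given the action sequence, the agents are independent. Hence, for groups of any size $g$,

$$(4A)^{-g}\le\sigma\le(2A)^{-g}.\tag{13}$$

### B.2 Proof of Theorem 1

**Hidden actions.** Let $A=\lfloor m/2\rfloor\ge m/3$ and $k\in[n]$. For $z\in[A]^n$, call a joint action a *hit* if it agrees with $z$ in at least $k$ coordinates. Use (1) with $\nu=\nu_k$ and

$$u^i(x)=\mathbf 1\{a^i=z^i\}\,\mathbf 1\{a\text{ is a hit}\}.$$

The separable model with boosts $\mathbf 1\{a^i=z^i\}$ adds fewer than $k$ boosts at every $x$. The dependence level is therefore at most $\mathcal E$. By (11), always playing $z$ earns $nH\beta$ more than the value without boosts.

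Draw $z$ uniformly. A fixed action is a hit with probability $\rho_k\le(en/(Ak))^k$, and $\rho_n=A^{-n}$.

Run the learner, and then run its output policy from a fixed state. Couple this experiment with the same experiment in the model without boosts, which does not depend on $z$. The two agree up to and including the choice of the first hit. The probability of a hit during training or in deployment steps $0,\dots,t$ is thus at most $(T+t+1)\rho_k$.

Since $\sum_t\gamma^t(T+t+1)=H(T+H)\le2HT$, (11) and (12) give

$$\mathbb E\operatorname{gap}(\pi)\ge nH\beta(1-2T\rho_k)\ge\Phi(k)/24\qquad\text{whenever }\rho_k\le\frac1{4T}.\tag{14}$$

The same bound then holds for some fixed $z$.

**Choice of $k$.** Put $k_0=k_T+1$. Suppose first that $17k_0\le n$, and take $k=17k_0\le34k_T$. Since $N(k_0)>T$, we have $mk_0/n>1$. Thus

$$\frac{en}{Ak}\le\frac n{2mk_0}\le\Big\lceil\frac{mk_0}n\Big\rceil^{-1}.$$

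It follows that $\rho_k\le N(k_0)^{-17}\le1/(4T)$, and (14) proves the theorem.

Otherwise $n\le34k_T$, and it suffices to prove a lower bound of $c\,\Phi(n)$. If $T\le A^n/4$, use (14) with $k=n$. It remains to treat local outputs.

**Local outputs.** Take actions in $\{0,1\}$, $\nu=\nu_n$, and $u^i(x)=\mathbf 1\{a^i=s^{i+1}\}$, with cyclic indices. This model is within $\mathcal E$ of the model without boosts. A centralized policy boosts every agent at every step.

Realize (1) by letting each agent independently do one of three things:

- keep its state, with probability $\gamma$;
- draw a fair coin, with probability $(1-\gamma)/2$;
- draw a coin of bias $1/2+2H\nu u^i(x)$, with probability $(1-\gamma)/2$.

Let the initial states be fair coins. At any time, with probability at least $1/4$, the latest draws of agents $i$ and $i+1$ were both of the fair type. Given this event, their states are independent and uniform.

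A local policy therefore misses each boost with probability at least $1/8$. By (11) and (12), its gap is at least $\Phi(n)/96$. ∎

### B.3 Proof of Theorem 4

Call a group *active* if all its members play action $1$. Fix an integer $\Lambda$ with $1\le\Lambda<n/g$, and a number $\omega\in[1/4,1/3]$. In (1), boost the members of the active groups if at most $\Lambda$ groups are active, and boost nobody otherwise. Take

$$\nu=\nu_{g\Lambda},\qquad R^i(s^i,a^i)=\tfrac12\big(s^i+\omega\beta\,\mathbf 1\{a^i\ne1\}\big).$$

At most $g\Lambda$ agents are boosted at once, so the dependence level is at most $\mathcal E$. The claim about ungrouped IQL follows from Theorem 3 and from (13) with groups of size one.

If everyone always plays action $1$, nobody is boosted. Compared with never playing action $1$, this policy loses

$$nH\omega\beta/2\ge\Phi(g\Lambda)/96.\tag{15}$$

We show that both algorithms are drawn to this policy.

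**Part 1.** Take $\Lambda=\min\{\lceil2(n/g)A^{-g}\rceil,\ n/g-1\}$, so that $g\Lambda\le3\max\{g,nA^{-g}\}$. In the averaged kernel (2), an active group is boosted with probability

$$\bar u=\Pr\big(\operatorname{Bin}(n/g-1,A^{-g})<\Lambda\big)\ge1/2.$$

For the first value of $\Lambda$, this is Markov's inequality. For the second, $\bar u=1-A^{-(n-g)}$.

By (11), the action-dependent contribution of one step to the group's value is $\beta g\bar u/2\ge\beta g/4$ if the group is active. Otherwise it is at most $\beta g\omega/2\le\beta g/6$. Being active is thus the unique greedy action for $\tilde Q^G$ in every state. Now apply (13) and (15).

**Part 2.** Take $g=\Lambda=1$ and $A=2$. The mechanism is the overshooting of multiplicative weights in congestion games (cf. Palaiopanos et al., 2017).

By induction and (11), all agents use the same state-independent log-odds $\theta_t$ for action $1$, where

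$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\eta_tF(\theta_t),\qquad F(\theta)=\frac\beta2\big[(1+e^\theta)^{-(n-1)}-\omega\big].$$

For each $t$, the quantity $F(\theta_t)$ is a real-analytic function of $\omega\in\mathbb R$, and it is positive at $\omega=0$. It therefore has finitely many zeros in $[1/4,1/3]$. Choose $\omega$ so that $F(\theta_t)\ne0$ for every $t$.

The function $F$ is strictly decreasing and satisfies $|F|\le1$. It has a simple zero $\theta^*$ and nonzero limits at $\pm\infty$. Hence $|F(\theta)|\ge c_0\min\{1,|\theta-\theta^*|\}$ for some $c_0>0$ that depends on the model.

Put $e_t=\theta_t-\theta^*\ne0$. Since $|e_t|\le|\theta^*|+\sum_{j<t}\eta_j$, the stepsize condition gives $\eta_t|F(\theta_t)|\ge3|e_t|$ for all large $t$. From then on, $e_t$ alternates in sign and its modulus at least doubles at each step.

Thus $\limsup_t\theta_t=\infty$, and a subsequence of the policies converges to always playing action $1$. The claim follows from (15) and the continuity of $V_\pi$ in $\pi$. ∎

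## C Extension to Correlated Noise: Proof of Theorem 5

**Upper bound.** We use the minimum distance estimator (Devroye and Lugosi, 2001, Chapter 6). Given a finite class $\mathcal Q$ of laws and $O(\zeta^{-2}\log(|\mathcal Q|/\delta))$ samples from an arbitrary law $p$, it returns $\bar p\in\mathcal Q$ such that, with probability at least $1-\delta$,

$$\|\bar p-p\|_{\rm TV}\le3\min_{q\in\mathcal Q}\|q-p\|_{\rm TV}+\zeta.$$

Take $\zeta=\mathcal E/4$. Let $\mathcal Q$ consist of the product laws whose marginal probabilities are multiples of $1/\lceil nm/\zeta\rceil$. Every product law is within $\zeta$ of $\mathcal Q$, and $\log|\mathcal Q|=O(nm\log(nm/\zeta))$.

Use this estimator in Step 3 of Algorithm 1, with a union bound over $\mathcal Y$. Each $\bar P(y)$ is then a product law within $5\mathcal E\le1/2$ of $\hat P(y)$. At level $5\mathcal E$, the parameter $\psi$ grows by a factor of at most $6$. Lemma 1 therefore shows that $\hat P$ has objective value at most $36\Gamma_\tau$ in Step 4, so (7) holds with $\Gamma'=36\Gamma_\tau$.

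Applied to the true kernel, Lemma 1 gives (4) with $\Gamma=\Gamma_\tau+60\chi\mathcal EH$. Lemma 3 and (5) yield

$$\operatorname{gap}(\pi)\le C\Phi(k)+C\chi\mathcal EH^2.$$

Choose $k$ and $\delta$ as in the proof of Corollary 1, and recall that every gap is at most $nH$.

**Lower bound.** Theorem 1 gives the term $\Phi(k_T)$. For the other term, take states $\{0,1\}$, rewards $s^i$, and $A=\lfloor m/2\rfloor$ actions. Fix $\lceil n/\chi\rceil$ clusters of size at most $\chi$, and draw $z$ uniformly from $[A]^n$.

States do not change unless $a=z$. When $a=z$, each cluster independently jumps to its all-ones state with probability $\nu=\mathcal E/\lceil n/\chi\rceil\ge\chi\mathcal E/(2n)$. This kernel has noise range $\chi$, and it is within $\mathcal E$ of the separable kernel in which nothing moves.

From the all-zeros state, always playing $z$ is optimal, and

$$V_*=nH\frac{\gamma\nu H}{1+\gamma\nu H}\ge\frac18\min\{nH,\chi\mathcal EH^2\}.$$

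Let $t_z$ be the first deployment step at which the output policy plays $z$. The value of that policy is at most $V_*\,\mathbb E\gamma^{t_z}$. By the coupling in Appendix B.2,

$$\mathbb E\gamma^{t_z}=(1-\gamma)\sum_t\gamma^t\Pr(t_z\le t)\le(T+H)A^{-n}\le1/2.$$

The expected gap is therefore at least $V_*/2$ for some $z$. The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
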